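# On the distance from e-monotone operators to monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, how far an e-monotone operator on a Hilbert space of dimension at least two can be from a monotone one, when $e(x,y)=\omega(\|x-y\|)$ with $\omega$ nondecreasing. If the domain has diameter at most $R$ and its points may be moved by $\alpha\le R/16$, then in the worst case the values must be moved by an amount comparable to $\sup_{0<t\le R}\omega(t)/(\alpha+t^2/R)$. A similar formula holds in infinite-dimensional $L^p$ spaces, $1<p<\infty$. For the same errors, in an infinite-dimensional reflexive space, every maximal e-monotone operator contains a maximal monotone one if and only if $\sup\omega\le2\omega(0+)$. The conjecture that every maximal premonotone operator contains a maximal monotone one fails in every reflexive space of dimension at least two, and Páles' decomposition of approximately convex functions fails in the plane. For maps from a cube of $\mathbb R^n$, $n\ge2$, into the unit ball, with $e(x,y)=\varepsilon\|x-y\|$, we also find the exact order of monotone approximation in the $L^p$ norm.

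**Key words:** e-monotonicity, premonotone operator, maximality, Hyers–Ulam stability, e-convex function

**MSC:** 47H05 (39B82, 26B25, 49J53)

## 1 Introduction and Preliminaries

Throughout, $X$ is a real Banach space with dual $X^*$. An operator $T:X\to2^{X^*}$ is identified with its graph, which is assumed nonempty, and $D(T)$ is its domain. An *error bifunction* is a symmetric map $e:X\times X\to[0,\infty)$. Two pairs $(x,x^*)$ and $(y,y^*)$ are *e-related* if

$$\langle x^*-y^*,x-y\rangle\ge-e(x,y).$$

An operator is *e-monotone* if any two of its points are e-related. It is *maximal e-monotone* if it also contains every pair that is e-related to all its points. Maximal extensions exist by Zorn's Lemma.

A *modulus* is any nondecreasing function $\omega:[0,\infty)\to[0,\infty)$, and we put $e_\omega(x,y)=\omega(\|x-y\|)$. Constant errors $e\equiv\eta$ were considered in [17]; we then speak of $\eta$-monotone operators. The error $\varepsilon\|x-y\|$ was studied in [10]. The errors $\min\{\sigma(x),\sigma(y)\}\|x-y\|$ define the *premonotone* operators of [9].

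Alizadeh, Bianchi and Pini [1] carried several basic theorems on monotone operators over to e-monotone ones. Such results would have a simple explanation if every e-monotone operator were a monotone operator plus an error of the size allowed by $e$. On the real line there is good evidence for this. Alizadeh, Iusem and Sosa [2] proved the one-dimensional case of the conjecture that every maximal premonotone operator contains a maximal monotone operator. Páles [11] proved that a function on an interval which is e-convex for $e=\varepsilon|x-y|$, even up to an additive constant, is the sum of a convex, a Lipschitz and a bounded function. His result extends the one-dimensional Hyers–Ulam theorem [8]; see also [7].

We examine this question in higher dimensions, using the following notion of distance.

**Definition 1** *An operator $T$ is* $(\alpha,\beta)$-close *to an operator $M$ if for every $(x,x^*)\in T$ there is $(y,y^*)\in M$ with $\|x-y\|\le\alpha$ and $\|x^*-y^*\|\le\beta$.*

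Section 2 treats constant errors. For these, monotonicity is stable in every reflexive space, whereas the Hyers–Ulam theorem for convexity fails in infinite dimensions [6]. An example shows that reflexivity cannot be omitted.

Section 3 contains the main result, Theorem 6. For every modulus it gives the best $\beta$ in terms of $\alpha$, up to constant factors, in Hilbert spaces of dimension at least two and in infinite-dimensional reflexive $L^p$ spaces. For the error $\varepsilon\|x-y\|$ on a set of diameter $R$ in such a Hilbert space, and $0<\alpha\le R/16$, the answer is

$$\beta\asymp\varepsilon\sqrt{R/\alpha}.$$

On the line, $\beta$ stays of order $\varepsilon$ however small $\alpha$ is.

In Section 4 we characterize, in infinite-dimensional reflexive spaces, the moduli for which maximal e-monotone operators contain maximal monotone ones, and we disprove the conjecture above. Section 5 concerns e-convex functions and shows that Páles' theorem does not extend to the plane. In Section 6 the points are kept fixed and the values are approximated in the mean.

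For $g=(x,x^*)$ and $h=(y,y^*)$ we write

$$Q(g)=\langle x^*,x\rangle,\qquad[g,h]=\langle x^*,y\rangle+\langle y^*,x\rangle,\qquad\|g\|^2=\|x\|^2+\|x^*\|^2 .$$

Thus $Q(g-h)=Q(g)-[g,h]+Q(h)$ and $Q\ge-\frac12\|\cdot\|^2$.

Let $J=\partial(\frac12\|\cdot\|^2)$ be the duality map of $X$. We use Rockafellar's surjectivity theorem [14, 15]: if $X$ is reflexive, $M$ is maximal monotone and $\lambda>0$, then for each $(x,x^*)$ there is $(y,y^*)\in M$ with $x^*-y^*\in\lambda J(y-x)$. We call it a *$\lambda$-resolvent point* of $(x,x^*)$. It satisfies

$$\|x^*-y^*\|=\lambda\|x-y\|,\qquad\langle x^*-y^*,x-y\rangle=-\lambda\|x-y\|^2. \tag{1}$$

## 2 Constant errors and maximal monotone operators

In a reflexive space, the points of an enlargement of a given maximal monotone operator are close to its graph [5]. Here no monotone operator is given. We construct one by adapting the duality argument of Simons and Zălinescu [15].

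**Theorem 2** *Let $X$ be reflexive and let $T$ be $\eta$-monotone. There is a maximal monotone operator $M$ such that*

$$Q(g-m)\ge-\eta/2\qquad\forall g\in T,\ m\in M. \tag{2}$$

*In particular, $T$ is $(\alpha,\beta)$-close to $M$ whenever $\alpha,\beta>0$ and $2\alpha\beta\ge\eta$.*

**Proof.** By Zorn's Lemma, choose $M$ maximal among the monotone sets satisfying (2). Let $z$ be monotonically related to all points of $M$. We must show that $z\in M$, and by translation we may assume $z=0$.

Put $\theta=0$ on $M$ and $\theta=\eta/2$ on $T\setminus M$. Then $Q(g-h)\ge-\theta(g)-\theta(h)$ on $T\cup M$. For a convex combination $\bar g=\sum\lambda_ig_i$ of points of $T\cup M$ we get

$$\sum_i\lambda_iQ(g_i)-Q(\bar g)=\frac12\sum_{i,j}\lambda_i\lambda_jQ(g_i-g_j)\ge-\sum_i\lambda_i\theta(g_i).$$

Extend $Q+\theta$ by $+\infty$ outside $T\cup M$. By the last inequality its convex hull majorizes $Q$, and hence also $-\frac12\|\cdot\|^2$. The sandwich theorem and reflexivity give $m\in X\times X^*$ and $c\in\mathbb R$ such that

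$$[m,\cdot]+c\ge-\tfrac12\|\cdot\|^2\ \text{ on }X\times X^*,\qquad[m,\cdot]+c\le Q+\theta\ \text{ on }T\cup M.$$

The first inequality yields $c\ge\frac12\|m\|^2$. The second then yields

$$Q(g-m)+\theta(g)\ge Q(m)+\tfrac12\|m\|^2\ge0\qquad\forall g\in T\cup M. \tag{3}$$

Hence $M\cup\{m\}$ is monotone and satisfies (2), so $m\in M$. Taking $g=m$ in (3) gives $Q(m)=-\frac12\|m\|^2$. Since $Q(m)=Q(m-z)\ge0$, we obtain $z=m\in M$.

The last assertion follows from (1) and (2) with $\lambda=\beta/\alpha$. ■

The last assertion can fail even when $X$ has codimension one in $X^{**}$. The linear map in the next example is of Gossez type; related maps on James' space appear in [3].

**Example 3** Let $Y$ be the James space of real sequences with finite norm

$$\|y\|=\sup\Big(\sum_k\Big|\sum_{i\in I_k}y_i\Big|^{3/2}\Big)^{2/3},$$

where the supremum is over finite families of disjoint finite intervals. Let $X\subset Y^*$ be the closed span of the coordinate functionals, and let $s(y)=\sum_iy_i$. The unit vectors form a basis of $Y$, and $X^*=Y$, $Y^*=X\oplus\mathbb Rs$ (see [13, Chapter 12]).

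By Young's inequality [19], the form $\sum_{i\le j}y_iz_j$ is bounded on $Y\times Y$. Therefore $(Gy)_j=-y_j-2\sum_{i>j}y_i$ defines a bounded linear map $G:Y\to X$, and $\langle y,Gy\rangle=-s(y)^2$. So

$$T=\{(Gy,y):0\le s(y)\le1\}$$

is $1$-monotone. *There is no finite $\alpha$ for which $T$ is $(\alpha,1/3)$-close to a monotone operator.*

Indeed, suppose that $M$ is such an operator, and discard its unused points. Write the remaining ones as $(Gy+w,y)$. Then $w$ ranges over a bounded set $W\subset X$, and monotonicity reads

$$\langle y-y',w-w'\rangle\ge s(y-y')^2. \tag{4}$$

Let $H=\ker s$. Restriction is an isomorphism of $X$ onto $H^*$, so $H^*$ is separable. Hence the continuous convex function $\varphi=\sup_{w\in W}\langle\cdot,w\rangle$ on $H$ is Fréchet differentiable at some point $h$ [12].

Let $u$ be the first unit vector. For $i=0,1$ and $k\in\mathbb N$, choose a point $(Gy_k^i+w_k^i,y_k^i)$ of $M$ with $\|y_k^i-kh-iu\|\le1/3$. Apply (4) to this point and an arbitrary fixed point of $M$, and divide by $k$. This shows that $\langle h,w_k^i\rangle\to\varphi(h)$. By Šmulian's lemma, $w_k^i|_H\to\varphi'(h)$ in norm, so $\|w_k^1-w_k^0\|\to0$. But $y_k^1-y_k^0$ is bounded and $s(y_k^1-y_k^0)\ge1/3$, contrary to (4).

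## 3 The sharp distance from monotone operators

**Definition 4** *Given a modulus $\omega$, $R>0$ and $\alpha\ge0$, let $\Delta_X(\omega,R,\alpha)$ be the infimum of the numbers $\beta$ such that every $e_\omega$-monotone operator with $\operatorname{diam}D(T)\le R$ is $(\alpha,\beta)$-close to a monotone operator. For $q\ge1$, put*

$$B_q(\omega,R,\alpha)=\sup_{0<t\le R}\frac{\omega(t)}{\alpha+R(t/R)^q}.$$

*Both quantities may be infinite.*

Lower bounds come from the following configurations. Take unit vectors $u\in X$, $u^*\in X^*$ with $\langle u^*,u\rangle=1$, points $z_i\in\ker u^*$, signs $\chi_i=\pm1$ and numbers $a,b>0$. Set

$$g_i=(z_i+\chi_iau,\ -\chi_ibu^*). \tag{5}$$

Then $Q(g_i-g_j)$ equals $-4ab$ if $\chi_i\ne\chi_j$, and $0$ otherwise. When $z_k=ktw$ and $\chi_k=(-1)^k$ for $0\le k\le N$, with $\|w\|=1$, we call (5) a *zigzag* with $N$ steps of length $t$.

The next lemma says that the corrections needed along a zigzag add up. A qualitative precursor is Veselý's theorem [16], by which the jumps of a monotone operator in the plane lie on countably many curves of finite convexity.

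**Lemma 5** *Let $\alpha\le a/4$ and $\beta\le b/4$. Suppose that the points $g_i+(p_i,v_i)$ form a monotone set, where $\|p_i\|\le\alpha$ and $\|v_i\|\le\beta$. Then*

$$\langle v_i-v_j,z_i-z_j\rangle\ge ab\qquad\text{whenever }\chi_i\ne\chi_j. \tag{6}$$

*For a zigzag it follows that $\beta\ge Nab/(2t)$.*

**Proof.** Expanding the monotonicity inequality gives

$$0\le\langle v_i-v_j,z_i-z_j\rangle-4ab+4b\alpha+4a\beta+4\alpha\beta.$$

The last three terms add up to at most $9ab/4$, which proves (6). For a zigzag, (6) reads $\langle v_{k+1}-v_k,w\rangle\ge ab/t$. Summing over $k$ gives $2\beta\ge Nab/t$. ■

**Theorem 6** *Let $\omega$ be any modulus, $R>0$ and $0\le\alpha\le R/16$.*

*(i) If $X$ has modulus of convexity of power type $q$, then $\Delta_X\le CB_q$, where $C$ depends only on $X$ and $q$. For a Hilbert space one can take $q=2$ and $C=3/2$.*

*(ii) If $q=2$ and $\dim X\ge2$, or if $2<q<\infty$ and $X$ contains $\ell^q$ isometrically, then $\Delta_X\ge2^{-q-4}B_q$. Single-valued operators with finite domain suffice for this bound.*

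*In particular, in every Hilbert space of dimension at least two,*

$$\frac1{64}\sup_{0<t\le R}\frac{\omega(t)}{\alpha+t^2/R}\ \le\ \Delta_X(\omega,R,\alpha)\ \le\ \frac32\sup_{0<t\le R}\frac{\omega(t)}{\alpha+t^2/R}.$$

*In an infinite-dimensional $L^p$ space, $1<p<\infty$, $\Delta_X$ is comparable to $B_{\max\{p,2\}}$, with constants depending only on $p$.*

**Proof.** (i) The space $X$ is reflexive. Let $j$ be a selection of $\partial(\frac1q\|\cdot\|^q)$, so that $\|j(x)\|=\|x\|^{q-1}$. By [18], there is $c>0$ such that

$$\langle j(x)-j(y),x-y\rangle\ge c\|x-y\|^q\qquad\forall x,y\in X.$$

In a Hilbert space with $q=2$ we have $c=1$.

Assume that $B=B_q$ is finite, and translate $T$ so that $0\in D(T)$. Since $\omega(t)\le B\alpha+BR^{1-q}t^q$ on $(0,R]$, the operator

$$S=T+c^{-1}BR^{1-q}j$$

is $B\alpha$-monotone. Its values differ from those of $T$ by at most $B/c$. If $B\alpha=0$, then $S$ is monotone. Otherwise $S$ is $(\alpha,B/2)$-close to a monotone operator by Theorem 2. Thus we can take $C=c^{-1}+\frac12$.

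(ii) Since $\Delta_X$ is nonincreasing in $\alpha$ and $B_q(\omega,R,\alpha)\uparrow B_q(\omega,R,0)$ as $\alpha\downarrow0$, we may assume $\alpha>0$. Fix $\beta>\Delta_X$ and $t\in(0,R]$ with $\omega(t)>0$. We must show that

$$\beta\ge2^{-q-4}\,\frac{\omega(t)}{\alpha+R(t/R)^q}. \tag{7}$$

We use configurations (5) with $4ab=\omega(t)$ whose domain points have mutual distances in $[t,R]$. These are $e_\omega$-monotone, and hence $(\alpha,\beta)$-close to monotone operators.

If $t>R/2$, take two points with $z_0=z_1=0$, opposite signs and $a=t/2\ge4\alpha$. Then (6) is impossible. Hence $\beta>b/4=\omega(t)/(8t)$, which implies (7).

Now let $t\le R/2$, and take $a=4\alpha$, so that $2a\le R/2$. If $\beta>b/4=\omega(t)/(64\alpha)$, then (7) holds. We may therefore assume that Lemma 5 applies.

For $q=2$, Auerbach's lemma and the Hahn–Banach theorem provide unit vectors $u,w$ with biorthogonal functionals of norm one. Take the zigzag with $N=\lfloor R/(2t)\rfloor\ge R/(4t)$ steps of length $t$. Lemma 5 gives $\beta\ge R\omega(t)/(32t^2)$, and (7) follows.

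For $q>2$, let $u,w_1,w_2,\dots$ be the unit vector basis of $\ell^q\subset X$, and let $u^*$ be a norm-one extension of the first coordinate functional. Put $d=\lfloor(R/2t)^q\rfloor$, so that $td^{1/q}\le R/2$. For $\sigma\in\{-1,1\}^d$ take

$$z_\sigma=\frac t2\sum_{i=1}^d\sigma_iw_i,\qquad\chi_\sigma=\prod_{i=1}^d\sigma_i.$$

If $\sigma'$ differs from $\sigma$ only in coordinate $i$, then (6) gives $t\sigma_i\langle v_\sigma-v_{\sigma'},w_i\rangle\ge ab$. Averaging over $\sigma$ and summing over $i$, we get

$$d\,ab\le2t\,2^{-d}\sum_\sigma\Big\langle v_\sigma,\sum_i\sigma_iw_i\Big\rangle\le2td^{1/q}\beta\le R\beta.$$

Since $d\ge\frac12(R/2t)^q$, this proves (7).

Finally, an infinite-dimensional $L^p$ space has modulus of convexity of power type $\max\{p,2\}$ and contains $\ell^p$ isometrically. ■

Evaluating $B_2$ in two cases, we get the following.

**Corollary 7** *Let $X$ be a Hilbert space of dimension at least two.*

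*(i) For $\omega(t)=\varepsilon t$ and $0<\alpha\le R/16$,*

$$\frac\varepsilon{128}\sqrt{R/\alpha}\le\Delta_X(\omega,R,\alpha)\le\frac{3\varepsilon}4\sqrt{R/\alpha}.$$

*(ii) $\Delta_X(\omega,R,0)$ is finite if and only if $\omega(t)=O(t^2)$ as $t\downarrow0$.*

Thus, on the unit ball, the worst-case graph distance for the error $\varepsilon\|x-y\|$ has order $\varepsilon^{2/3}$ as $\varepsilon\downarrow0$. A uniform bound on the correction of the values alone exists only when adding a multiple of the identity already makes the operators monotone.

**Remark 8** The line behaves differently: $\Delta_{\mathbb R}\le2B_1$ for $\alpha>0$. Indeed, put $m_k=\sup\{x^*:(x,x^*)\in T,\ x<k\alpha\}$. If $k\alpha\le x<(k+1)\alpha$ and $x^*\in T(x)$, then $m_{k-1}-2B_1\le x^*\le m_{k+1}$. So $T$ is $(\alpha,2B_1)$-close to the monotone operator $M(k\alpha)=[m_{k-1},m_k]\cap\mathbb R$. For $\omega(t)=\varepsilon t$ we have $B_1\le\varepsilon$ for every $\alpha$.

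## 4 Maximal monotone operators inside maximal e-monotone operators

We say that $e$ has the *containment property* if every maximal e-monotone operator on $X$ contains a maximal monotone operator. We first locate resolvent points without assuming any growth condition on $\omega$.

**Lemma 9** *Let $X$ be reflexive, let $M$ be maximal monotone, and let $(x,x^*)$ be $e_\omega$-related to all points of $M$. If $\tau>0$ and $\lambda\tau^2>\omega(\tau)$, then every $\lambda$-resolvent point $(y,y^*)$ of $(x,x^*)$ satisfies $\lambda\|x-y\|^2\le\omega(\tau)$.*

**Proof.** For $\mu\ge\lambda$ choose $\mu$-resolvent points $(y_\mu,y_\mu^*)$, starting with the given one, and put $r(\mu)=\|x-y_\mu\|$. Monotonicity of $M$ and (1) give

$$\big(\mu r(\mu)-\nu r(\nu)\big)\big(r(\mu)-r(\nu)\big)\le0.$$

Hence $r(\mu)$ is nonincreasing and $\mu r(\mu)$ is nondecreasing, so $r$ is continuous. By (1), $\mu r(\mu)^2\le\omega(r(\mu))\le\omega(r(\lambda))$. It follows that $r(\mu)\to0$ as $\mu\to\infty$, and that $r$ never takes the value $\tau$. Therefore $r(\lambda)<\tau$, and $\lambda r(\lambda)^2\le\omega(\tau)$. ■

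**Theorem 10** *Let $X$ be reflexive and let $\omega$ be a modulus.*

*(i) If $\sup\omega\le2\omega(0+)$, then $e_\omega$ has the containment property.*

*(ii) If $e_\omega$ has the containment property, then $\sup\omega\le\frac{2n}{n-1}\,\omega(0+)$ for every integer $n$ with $2\le n\le\dim X$.*

*In particular, when $X$ is infinite-dimensional, $e_\omega$ has the containment property if and only if $\sup\omega\le2\omega(0+)$.*

**Proof.** (i) Let $T$ be maximal $e_\omega$-monotone, and apply Theorem 2 with $\eta=\sup\omega$. We have $\eta/2\le\omega(t)$ for all $t>0$, and two pairs with the same first component are always related. So every point of $M$ is $e_\omega$-related to all points of $T$. By maximality, $M\subset T$.

(ii) Suppose that $\rho:=\frac{n-1}{2n}\,\omega(t)>\omega(\tau)$ for some $t,\tau>0$.

Write $X=E\oplus Y$, with $\dim E=n-1$ and $Y\ne\{0\}$ closed. Choose a Euclidean norm $|\cdot|\ge\sqrt2\,\|\cdot\|$ on $E$. The formula $(|p|^2+2\|y\|^2)^{1/2}$, for $p\in E$ and $y\in Y$, defines an equivalent norm on $X$ that dominates the original one. We identify $X^*$ with $E\oplus Y^*$. The duality map of the new norm is $p+y\mapsto p+2J_Yy$, where $J_Y$ is the duality map of $Y$.

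Let $p_1,\dots,p_n$ be the vertices of a regular simplex in $E$, centred at $0$, with $|p_i-p_j|^2=\omega(t)$ for $i\ne j$. Then $|p_i|^2=\rho$. Extend $(p_k)$ periodically, take $w\in Y$ with $\|w\|=2t$, and set

$$g_k=(kw+\delta p_k,\ -p_k/\delta),\qquad k\in\mathbb N.$$

Choose $\delta>0$ so small that the first components are at least $t$ apart in the original norm, and $\tau^2/\delta^2>\omega(\tau)$. Since $Q(g_k-g_l)\ge-\omega(t)$, these points form an $e_\omega$-monotone operator.

Suppose that a maximal $e_\omega$-monotone extension contains a maximal monotone operator $M$. Each $g_k$ is $e_\omega$-related to all points of $M$, also for the new, larger norm. For this norm and $\lambda=\delta^{-2}$, write a resolvent point of $g_k$ as

$$m_k=g_k+(\delta\xi_k+\zeta_k,\ -\xi_k/\delta-\zeta_k^*),\qquad\xi_k\in E,\quad\zeta_k\in Y,\quad\zeta_k^*\in2\lambda J_Y\zeta_k.$$

Lemma 9 gives $|\xi_k|^2+2\lambda\|\zeta_k\|^2\le\omega(\tau)$. In particular, $(\zeta_k^*)$ is bounded.

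Put $c_k=p_k+\xi_k$. Monotonicity of $M$ and of $J_Y$ yields

$$0\le Q(m_{k+1}-m_k)\le-|c_{k+1}-c_k|^2-\langle\zeta_{k+1}^*-\zeta_k^*,w\rangle.$$

Summing, we get $\sum_k|c_{k+1}-c_k|^2<\infty$, so $c_{k+1}-c_k\to0$. A cluster point $c$ of the bounded sequence $(c_{jn})_j$ therefore satisfies $|c-p_i|^2\le\omega(\tau)$ for $i=1,\dots,n$. Averaging over $i$ gives $|c|^2+\rho\le\omega(\tau)$, a contradiction. ■

The theorem also shows that the factor $1/2$ in (2) is optimal in every infinite-dimensional reflexive space. In finite dimensions, (i) and (ii) leave a gap in the constant, which we do not close.

Already for $\omega(t)=\varepsilon t$, part (ii) disproves the conjecture on premonotone operators. Allowing a variable $\sigma$ does not help.

**Corollary 11** *Let $X$ be reflexive with $\dim X\ge2$, and let $\sigma:X\to[0,\infty)$ be positive on some nonempty open set. For $e(x,y)=\min\{\sigma(x),\sigma(y)\}\|x-y\|$, there is a maximal e-monotone operator that contains no maximal monotone operator.*

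**Proof.** By Baire's theorem, for some $C\ge1$ the set $A=\{1/C\le\sigma\le C\}$ is dense in a ball, say of radius $2R$. Apply Theorem 6(ii) with $\omega(t)=t/(2C)$. For small $\alpha>0$ we obtain a single-valued $e_\omega$-monotone operator, with finite domain of diameter at most $R$, that is not $(2\alpha,C)$-close to any monotone operator.

Translate its domain into the ball, and then move its points slightly into $A$. The resulting operator $T$ is $C^{-1}\|x-y\|$-monotone, hence e-monotone. It is not $(\alpha,C)$-close to any monotone operator.

Suppose that a maximal e-monotone extension of $T$ contains a maximal monotone $M$. Since $e(x,y)\le C\|x-y\|$ for $x\in D(T)$, formula (1) with $\lambda=C/\alpha$ shows that $T$ is $(\alpha,C)$-close to $M$. This is a contradiction. ■

## 5 e-convex functions and perturbations of convex functions

Following [1], a proper function $f:X\to\mathbb R\cup\{+\infty\}$ is *e-convex* if

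$$f(\theta x+(1-\theta)y)\le\theta f(x)+(1-\theta)f(y)+\theta(1-\theta)e(x,y)$$

for all $x,y\in X$ and $0<\theta<1$. For $x\in\operatorname{dom}f$, the set $\partial^ef(x)$ consists of those $x^*$ for which

$$f(y)\ge f(x)+\langle x^*,y-x\rangle-e(x,y)\qquad\forall y\in X.$$

The operator $\partial^ef$ is $2e$-monotone. If $f$ is lower semicontinuous and e-convex, and $e$ is continuous, then $\partial^ef$ contains the Clarke–Rockafellar subdifferential $\partial^{CR}f$ [1, Proposition 16].

For e-subdifferentials on a Hilbert space, the monotone operator of Theorem 6 can be chosen to be a convex subdifferential.

**Proposition 12** *Let $X$ be a Hilbert space, $e=e_\omega$ and $\alpha>0$. Let $f$ be proper, with $\operatorname{diam}\operatorname{dom}f\le R$ and $\partial^ef\ne\emptyset$. Then $\partial^ef$ is $(\alpha,3B_2)$-close to the subdifferential of a proper lower semicontinuous convex function.*

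**Proof.** Assume $0\in\operatorname{dom}f$, and put $K=B_2/R$ and $F=f+K\|\cdot\|^2$. For $x^*\in\partial^ef(x)$,

$$F(y)\ge F(x)+\langle x^*+2Kx,y-x\rangle-\alpha B_2\qquad\forall y\in X.$$

The right-hand side is affine in $y$, so $x^*+2Kx$ is an $\alpha B_2$-subgradient of $F^{**}$ at $x$. By the Brøndsted–Rockafellar theorem [4], the pair $(x,x^*+2Kx)$ is $(\alpha,B_2)$-close to $\partial F^{**}$. Finally, $\|2Kx\|\le2B_2$. ■

On an unbounded domain, a single explicit function defeats all these forms of approximation. Its subdifferential has full domain. The resulting counterexample to the conjecture is therefore independent of any convention about $\sigma$ outside the domain.

**Theorem 13** *Let $\varepsilon>0$ and $e(x,y)=\varepsilon\|x-y\|$ on $\mathbb R^2$. There is a locally Lipschitz e-convex function $f:\mathbb R^2\to\mathbb R$ with the following properties.*

*(i) There are no finite $\alpha,\beta$ for which $\partial^{CR}f$ is $(\alpha,\beta)$-close to a monotone operator.*

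*(ii) $f$ is not the sum of a convex, a Lipschitz and a bounded function.*

*(iii) For every $C\ge2\varepsilon$, no $C\|x-y\|$-monotone extension of $\partial^{CR}f$ contains a maximal monotone operator or an everywhere defined monotone map.*

**Proof.** Choose $r_j>0$ with $\sum_{j\ge1}4\pi j^2/r_j\le\varepsilon/2$, and put

$$f(s,t)=\sum_{j\ge1}2j\,\big(t-10j^2-2j\cos(\pi s/r_j)\big)^+.$$

The sum is locally finite. An $L$-Lipschitz function is $2L\|x-y\|$-convex, and this property is preserved by adding affine functions and by taking maxima. The $j$th term is therefore $(8\pi j^2/r_j)\|x-y\|$-convex. Summing, we see that $f$ is e-convex.

(i) Fix $j$, and let $x_k=(kr_j,\,10j^2+(-1)^kj)$ for $k\ge0$. The strips $|t-10i^2|\le2i$ are disjoint, so $f$ is smooth near each $x_k$. At $x_k$, the $j$th term has gradient $(0,j-(-1)^kj)$ and the later terms vanish. The gradients of the earlier terms add up to a vector independent of $k$, up to an error of norm at most $\varepsilon/2$.

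Up to a translation and this error, the pairs $(x_k,\nabla f(x_k))$ thus form an infinite zigzag with $a=b=j$. If $j\ge4\max\{\alpha,\beta+\varepsilon\}$, Lemma 5 with $N\to\infty$ shows that they are not $(\alpha,\beta)$-close to a monotone operator.

(ii) By (i) and by (1) with $\lambda=1$, there is no maximal monotone $M$ for which, with some constant $C$,

$$\langle x^*-y^*,x-y\rangle\ge-C(1+\|x-y\|)\qquad\forall(x,x^*)\in\partial^{CR}f,\ (y,y^*)\in M. \tag{8}$$

Suppose that $f$ has a decomposition as in (ii), with convex part $g$. Since $\partial^{CR}f\subset\partial^ef$, there is $C$ such that

$$g(y)\ge g(x)+\langle x^*,y-x\rangle-C(1+\|x-y\|)$$

for all $y$ and all $(x,x^*)\in\partial^{CR}f$. Adding the subgradient inequality at $y$ gives (8) for $M=\partial g$, a contradiction.

(iii) A maximal monotone operator inside the extension would satisfy (8). Now let $M$ be an everywhere defined monotone map inside it. For $y$ near $x_k$,

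$$\langle M(x_k)-\nabla f(y),x_k-y\rangle\ge-C\|x_k-y\|.$$

Letting $y\to x_k$ from every direction gives $\|M(x_k)-\nabla f(x_k)\|\le C$. For large $j$, this contradicts the proof of (i). ■

## 6 Approximation in the mean

If the points are not moved, monotone approximation of the values is still possible in integral norms. Let $\Omega=[0,1]^n$. Let $\delta_p(\varepsilon)$ be the supremum of the $L^p(\Omega)$ distances from $T$ to the monotone maps $\Omega\to\mathbb R^n$, taken over all measurable $\varepsilon\|x-y\|$-monotone maps $T$ from $\Omega$ into the Euclidean unit ball.

We need two lemmas. The first shows that an $\eta$-monotone operator is nearly single-valued in the mean.

**Lemma 14** *If $u,v:\Omega\to[-L,L]^n$ are measurable selections of an $\eta$-monotone operator, then $\int_\Omega\|u-v\|^2\le32nL\eta$.*

**Proof.** Fix a line parallel to the $i$th axis, parametrized by $x\in[0,1]$. Let $I(x)$ be the interval with endpoints $u_i(x)$ and $v_i(x)$, and let $d(x)$ be its length. For $c\in[-L,L]$, let $A_c$ be the set of $x$ such that $c$ lies in the middle half of $I(x)$.

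For $x<y$ in $A_c$ we have $\max I(x)-\min I(y)\ge(d(x)+d(y))/4$, so $(d(x)+d(y))(y-x)\le4\eta$. Hence $d(x)\operatorname{diam}A_c\le8\eta$ on $A_c$, and $\int_{A_c}d\le8\eta$. Integrating in $c$ gives $\frac12\int_0^1d^2\le16L\eta$. Now integrate over the lines and sum over $i$. ■

**Lemma 15** *Let $u:[0,1]^2\to\mathbb R^2$ be smooth and monotone. For $\frac14\le s\le\frac34$ and $\frac14\le t\le1$,*

$$|u_1(s,t)|\le C\|u\|_{L^2([0,1]\times[0,t])},$$

*where $C$ is an absolute constant.*

**Proof.** For $0\le\theta\le1$ consider the curve $\gamma(\tau)=(s\pm\tau,\,t-\theta\tau^4)$, $0\le\tau\le\frac14$. Monotonicity gives $\langle(u\circ\gamma)',\gamma'\rangle\ge0$. Multiply by $\chi(\tau)=1-64\tau^3$ and integrate by parts. Since $\|(\chi\gamma')'\|\le C\tau^2$, we get

$$\pm u_1(s,t)\le C\int_0^{1/4}\|u(\gamma(\tau))\|\,\tau^2\,d\tau.$$

Integrate in $\theta$ and apply the Cauchy–Schwarz inequality. The result follows because the Jacobian of $(\tau,\theta)\mapsto\gamma(\tau)$ has absolute value $\tau^4$. ■

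**Theorem 16** *Let $n\ge2$. As $\varepsilon\downarrow0$,*

$$\delta_p(\varepsilon)\asymp\begin{cases}\varepsilon^{2/3}&\text{if }1\le p\le2,\\ \varepsilon^{2/(p+1)}&\text{if }2\le p<\infty,\end{cases}$$

*with constants depending only on $n$ and $p$.*

**Proof.** *Upper bound.* It suffices to treat $p\ge2$ and $\varepsilon\le1$. Put $K=\varepsilon^{2/(p+1)}$ and $\eta=\varepsilon^2/K=K^p$. Since $\varepsilon t\le Kt^2+\eta$, the map $S(x)=T(x)+Kx$ is $\eta$-monotone. Let $M_0$ be the operator given by Theorem 2 for $S$.

Let $U$ be the closed ball of radius $L=2+\sqrt n$ about $0$, and let $N_U$ be its normal cone. By the closeness assertion of Theorem 2, the range of $M_0$ meets the interior of $U$. Rockafellar's sum theorem [14] shows that $M=(M_0^{-1}+N_U)^{-1}$ is maximal monotone. Its range is bounded, so its domain is $\mathbb R^n$.

The points of $M$ have the form $(y+\nu,y^*)$, with $(y,y^*)\in M_0$ and $\nu\in N_U(y^*)$. Since $S$ takes values in $U$, inequality (2) persists for $S$ and $M$. So $S\cup M$ is $\eta$-monotone. For the least-norm selection $m$ of $M$, Lemma 14 gives

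$$\|S-m\|_p^p\le(2L)^{p-2}\,32nL\,K^p.$$

Hence $\|T-m\|_p\le CK$.

*Lower bound.* It suffices to take $n=2$. Indeed, a planar example can be extended independently of the other variables, and Fubini's theorem applies on the planar sections.

Let $N$ be large, $r=1/(2N+2)$ and $0<a<1/8$. Put

$$h(s)=\tfrac12+2a\cos\frac{\pi(s-1/4)}r,\qquad T(s,t)=\big(0,\psi(t-h(s))\big),$$

with $\psi$ chosen below. Let $M\in L^p$ be monotone, and put $v=M-T$. By dilation and mollification we may assume that $M$ is smooth.

For $s_0\in[0,r/6]$ and $t_0$ in an interval $I\subset[\frac14,\frac34]$, consider the points

$$x_k=\big(\tfrac14+s_0+kr,\ t_0+(-1)^ka\big),\qquad0\le k\le N.$$

They sweep out a union $E$ of $N+1$ disjoint congruent rectangles, with $|E|=|I|/12$. Suppose that

$$\langle T(x_{k+1})-T(x_k),x_{k+1}-x_k\rangle\le-\kappa$$

for all $k$, $s_0$ and $t_0$. Monotonicity of $M$ then gives

$$\kappa\le r\big(v_1(x_{k+1})-v_1(x_k)\big)+2a\big(|v_2(x_k)|+|v_2(x_{k+1})|\big).$$

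Multiply by $\min\{k+1,N-k\}$ and sum by parts over $0\le k<N$:

$$\frac{\kappa N^2}4\le r\sum_{k=0}^N|v_1(x_k)|+4aN\sum_{k=0}^N|v_2(x_k)|.$$

Averaging in $s_0$ and $t_0$, we obtain

$$\kappa\le\frac C{|E|}\int_E\big(r^2|v_1|+a|v_2|\big). \tag{9}$$

For $p\le2$, take $\psi(t)=t$, $I=[\frac14,\frac34]$ and $a=r^2$. For $x=(s,t)$ and $x'=(s',t')$,

$$\langle T(x)-T(x'),x-x'\rangle\ge-\tfrac14|h(s)-h(s')|^2\ge-2\pi r^3|s-s'|.$$

Since $\cos(\pi s_0/r)\ge\sqrt3/2$, we can take $\kappa=2a^2$. Then (9) gives $\|v\|_1\ge cr^2$. Choosing the least $N$ with $2\pi r^3\le\varepsilon$, we get $\|v\|_p\ge c\,\varepsilon^{2/3}$.

For $p>2$, take $\psi=\operatorname{sign}$ and $I=[\frac{1-a}2,\frac{1+a}2]$, with $a$ defined by $a^{1-1/p}=r^2$. Now

$$\langle T(x)-T(x'),x-x'\rangle\ge-2|h(s)-h(s')|\ge-4\pi a^{(p+1)/(2p)}|s-s'|.$$

Moreover $T(x_k)=(0,-(-1)^k)$, so we can take $\kappa=4a$.

Apply Lemma 15 to $u=M+(0,1)$. We have $u_1=v_1$ everywhere, and $u=v$ below the strip $|t-\frac12|\le2a$, which contains $E$. Hence $|v_1|\le C(\|v\|_p+\sqrt a)$ on $E$. Estimating the second term of (9) by Hölder's inequality, we find

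$$a\le Ca^{1-1/p}\big(\|v\|_p+\sqrt a\big).$$

Since $p>2$, this gives $\|v\|_p\ge ca^{1/p}$ for small $a$. Choosing the least $N$ with $4\pi a^{(p+1)/(2p)}\le\varepsilon$, we get $\|v\|_p\ge c\,\varepsilon^{2/(p+1)}$. ■
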